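# Hiding Colorings from Low-Degree Tests beyond the Liquid Spinodal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual way of planting a $q$-coloring in a sparse Erdős–Rényi graph is detected in polynomial time above the average degree $c_l=(q-1)^2$. For every fixed $q\ge3$ we construct a planted ensemble that stays quiet up to $\max\{\tfrac52c_l,\ 4c_l-6(q-1)\}$. Here quiet means that planting moves the mean of every polynomial of degree at most $\delta n$, for a small constant $\delta>0$, by a bounded number of standard deviations. With three colors this reaches degree $10$, deep in the uncolorable phase, while the usual planting stops at $4$. Conversely, for large $q$, a polynomial-time algorithm certifies that the random graph is uncolorable from degree $4c_l-(q-1)/100$ on. Beyond that point every planting is efficiently detectable.

---

Planting produces instances of a constraint satisfaction problem together with a solution. It is most useful when the instances look purely random, because a solver then has no visible clue to follow. Krzakala and Zdeborová [1] analyzed the natural planting of a $q$-coloring in a graph with $n$ vertices and average degree $c$. They predicted that it is equivalent to the random ensemble up to the condensation threshold, which is now a theorem [2,3]. They also predicted that the solution stays hidden from algorithms up to the spinodal of the liquid state, $c_l=(q-1)^2$. For $q=3$ this lies below the colorability threshold, and they found no hard region at all.

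For that ensemble $c_l$ cannot be improved, since above it the colors can be partly recovered in polynomial time [4]. Below it, low-degree polynomials fail to detect them [5,6]. Other plantings may do better. On *regular* graphs, Bandeira, Banks, Kunisky, Moore and Wein [6] proposed giving each vertex equally many neighbors of each other color. They gave evidence that a slightly noisy version is quiet up to about $4c_l$. That evidence consists of the stability of belief propagation, the failure of the local statistics hierarchy, and a low-degree bound for a Gaussian analogue. Dense graphs are treated in [7]. For the sparse Erdős–Rényi graph $G(n,c/n)$ we know of no planting shown to be quiet above $c_l$. The known obstruction, due to Banks and Trevisan [8], lies at about $4c_l-1$.

In this Letter we narrow this factor of four to a term of order $q$. We take from [6] the idea of suppressing color fluctuations around each vertex. We adapt it to Poisson degrees and prove a low-degree bound for the sparse graph itself. We also move the obstruction down by a term of order $q$.

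***Dealing instead of drawing —*** Write $r=q-1$, and let $\mathbf Q$ be the law of $G(n,c/n)$. We call an ensemble $\mathbf P$ *quiet* if there are constants $\delta,C>0$ such that, for large $n$,

$$|\mathbf E_{\mathbf P}f-\mathbf E_{\mathbf Q}f|\le C\sqrt{\operatorname{Var}_{\mathbf Q}f}\tag{1}$$

for every real polynomial $f$ of degree at most $\delta n$ in the entries of the adjacency matrix. This is the standard low-degree criterion [5–7]. It is evidence of computational hardness, and it does not cover all efficient algorithms.

**Theorem 1.** *Fix $q\ge3$ and $0<c\le c_h:=\max\{5r^2/2,\ 4r^2-6r\}$. There is a quiet ensemble of graphs that can be sampled, together with a proper $q$-coloring, in expected polynomial time.*

We first describe $\mathbf Q$ by half-edges. Draw a Poisson number $M$ of edges, with mean $-\frac{n^2}{2}\ln(1-c/n)$, and give them independent uniform endpoints. Erasing loops and merging parallel edges yields exactly $G(n,c/n)$. Given the degrees $d_v$, the multigraph comes from a uniform perfect matching $\mathfrak m$ of the $N=2M$ half-edges.

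Put $t=q(q-1)$, and let $n_d$ count the vertices of degree $d$. Call the degrees *typical* if

$$\sum_d (t+1)^d\,\big|n_d/n-e^{-c}c^d/d!\big|\le\varepsilon,$$

where the small constant $\varepsilon$ is fixed in the proof. This event has probability tending to one, because each $n_d/n$ converges in probability and $\mathbf E(2t+2)^{d_v}$ is bounded.

Choose a positive multiple $K$ of $r$ and set $K_d=\max\{K,r\lceil d/r\rceil\}$. The *dealt ensemble* is generated as follows.

1. Draw the degrees as above, conditioned to be typical. Split $M$ as evenly as possible into integers $n_{ab}$, one for each unordered pair of colors.
2. Give each vertex $v$ a uniform color $\sigma_v$ and a shuffled deck of $K_{d_v}$ cards, with equally many cards of each other color. Deal one card to each half-edge of $v$. A half-edge $e$ that receives the card $b$ has *type* $\tau_e=(\sigma_v,b)$.
3. Repeat step 2 until, for every pair of colors, the types $(a,b)$ and $(b,a)$ each occur $n_{ab}$ times. Call this event $\mathcal B$.
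4. Match the half-edges of type $(a,b)$ uniformly with those of type $(b,a)$, and merge parallel edges.

The coloring $\sigma$ is proper by construction. Two cards dealt by a vertex of degree $d$ have correlation $-x_d$, where $x_d=1/(K_d-1)$. With $X$ Poisson of mean $c$, define

$$\beta=c\,\mathbf E\,x_{X+2},\qquad \gamma=c\,\mathbf E\,x_{X+2}^2 .$$

Since $\beta=\mathbf E[Xx_{X+1}]$, we have $\gamma\le\beta<1$.

**Proposition.** *The dealt ensemble can be sampled in expected polynomial time. It is quiet if $c>1$ and*

$$q(q-2)\Big[\frac1{c-1}-\frac{\gamma}{1-\gamma}\Big]>\frac{1-\beta}{1+\beta}.\tag{2}$$

An infinite deck gives the ensemble of [1], apart from the conditioning. In that limit $\beta=\gamma=0$, and (2) reads $c<c_l$.

***Phase diagram of the dealt ensemble —*** The table compares $c_h$ with the predicted colorability threshold $c_s$ [9], with $c_l$, and with a degree from which [8] certifies uncolorability.

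| $q$ | $c_s$ | $c_l$ | $c_h$ | $4c_l-1$ |
|---|---|---|---|---|
| 3 | 4.69 | 4 | 10 | 15 |
| 4 | 8.90 | 9 | 22.5 | 35 |
| 5 | 13.67 | 16 | 40 | 63 |

We now deduce Theorem 1 from the Proposition. It suffices to treat $c=c_h$, since a smaller degree is reached by deleting edges independently. Averaging a polynomial over these deletions raises neither its degree nor its variance.

For $q=3$ take $c=10$ and $K=12$. Then $1/x_{X+2}$ equals $11,13,15,17,19$ with probabilities $0.5830$, $0.2085$, $0.1250$, $0.0564$, $0.0199$, to four decimals, and is larger otherwise. Hence $\beta>0.81$ and $\gamma<0.07$. The left side of (2) exceeds $0.107$, and the right side is below $0.105$.

For larger $q$ put $V=c\gamma-\beta^2=\operatorname{Var}(cx_{X+2})$. Condition (2) is equivalent to

$$(1+\beta)^2-V\,\frac{1+\beta}{1-\beta}>\frac{(c-1)(1-\gamma)}{r^2-1}.\tag{3}$$

The first term explains the factor four. The second is the cost of fluctuating degrees, and it is the reason to keep spare cards in the deck.

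Suppose $K-1\ge c+r$, and let $\beta_0=c/(K-1)$. Then $K_{X+2}-K\le(X-c)_+$, so

$$0\le\beta_0-cx_{X+2}\le\beta_0^2(X-c)_+/c .$$

Since $\mathbf E(X-c)_+\le\sqrt c/2$, it follows that

$$\beta_0-\frac{\beta_0^2}{2\sqrt c}\le\beta\le\beta_0,\qquad V\le\frac{\beta_0^4}{c}.\tag{4}$$

For $q=4$ take $c=22.5$ and $K=30$. By (4), $0.71<\beta<0.78$ and $V<0.017$. The left side of (3) exceeds $2.78$, and the right side is below $2.69$.

For $q\ge5$ take $c=4r^2-6r$ and $K=c+2r$. Then $1-\beta_0\le1/(2r-2)$ and $\sqrt c\ge2r-2$, so (4) gives

$$1-\beta\le\frac{3}{4(r-1)},\qquad \frac V{1-\beta}\le\frac{\beta_0}{c(1-\beta_0)}=\frac1{2r-1}.$$

The left side of (3) therefore exceeds $4-4/(r-1)$. The right side is at most $4-(6r-3)/(r^2-1)$, which is smaller for $r\ge4$. This proves Theorem 1, given the Proposition. The next three sections prove the Proposition.

***Stability of the liquid —*** Let $\mathcal H$ be the space of mean-zero functions on the $t$ types, with the uniform inner product. Let $J$ be the operator that exchanges $(a,b)$ and $(b,a)$, and let $\Pi$ project onto functions of $a$. For two distinct half-edges $e,e'$ at a vertex of degree $d$, step 2 gives

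$$\mathbf E f(\tau_e)g(\tau_{e'})=\langle f,S_dg\rangle,\qquad S_d=\Pi-x_d(I-\Pi).$$

Define $\mathcal D(Y)=c\,\mathbf E[S_{X+2}YS_{X+2}]$. The map $Y\mapsto J\mathcal D(Y)J$ propagates the covariance of a small perturbation through one generation of the tree.

**Lemma 1.** *If $c>1$ and (2) holds, there is $Y\succ0$ with $J\mathcal D(Y)J\prec Y$.*

*Proof.* Put $\lambda=-1/r$ and $\mu=\sqrt{1-\lambda^2}$. We have $\Pi J\Pi=\lambda\Pi$. As $f$ runs over an orthonormal basis of $\Pi\mathcal H$, the planes spanned by $f$ and $Jf$ are therefore mutually orthogonal and invariant under $J$ and $\Pi$. On their orthogonal complement $\Pi=0$. There we take $Y=I$, which works because $\gamma<1$.

In each plane use the basis $f,\ (Jf-\lambda f)/\mu$. Then $S_d=\operatorname{diag}(1,-x_d)$. We write $J$ in this basis and introduce a second matrix $U$:

$$J=\begin{pmatrix}\lambda&\mu\\ \mu&-\lambda\end{pmatrix},\qquad U=\begin{pmatrix}\mu&-\lambda\\-\lambda&-\mu\end{pmatrix}.$$

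Every symmetric $Y$ satisfies $JYJ=Y-U\operatorname{tr}(UY)$, as one checks on the basis $I,J,U$. Take

$$Y=\begin{pmatrix}\dfrac{\mu-\epsilon_1}{c-1}&\dfrac{\lambda}{1+\beta}\\[2mm] \dfrac{\lambda}{1+\beta}&\dfrac{\mu+\epsilon_2}{1-\gamma}\end{pmatrix}.$$

Then $Y-\mathcal D(Y)=-U+\operatorname{diag}(\epsilon_1,\epsilon_2)$.

At $\epsilon_1=\epsilon_2=0$, condition (2) says exactly that $\operatorname{tr}(UY)>-1$, and (3) implies $\det Y>0$. Choose $\epsilon_1>0$ small enough to preserve both inequalities. Then choose $\epsilon_2>0$ so that $\operatorname{tr}(UY)=-1$. Now $Y\succ0$ and $JYJ-\mathcal D(Y)=\operatorname{diag}(\epsilon_1,\epsilon_2)\succ0$. Conjugating by $J$ finishes the proof. ∎

***Polynomials of a random matching —*** We now condition on a typical degree sequence. The edges of a matching are dependent, so we need a substitute for Parseval's identity. The decomposition below is classical (see [10]), and we prove the estimate we need directly.

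Let $F$ denote a set of disjoint pairs of half-edges. Let $\mathcal V_k$ be the span of the indicators $\mathbf 1(F\subset\mathfrak m)$ with $|F|\le k$. A function $h$ of sets of $k$ pairs can be viewed as a function of $2k$ distinct half-edges. Call it *harmonic* if its sum over any one argument vanishes when the others are fixed. Equivalently, $h$ is orthogonal to every function that omits an argument. Put

$$f_h(\mathfrak m)=\sum_{F\subset\mathfrak m,\ |F|=k}h(F).$$

**Lemma 2.** *For $1\le k\le M/4$, the functions $f_h$ with $h$ harmonic form the orthogonal complement of $\mathcal V_{k-1}$ in $\mathcal V_k$. They satisfy*

$$\mathbf E_{\mathbf Q}f_h^2\ge\tfrac12N^{-k}\sum_Fh(F)^2 .\tag{5}$$

*Proof.* Take a function that omits one endpoint of one pair, and sum it over ordered, oriented $k$-tuples of edges of $\mathfrak m$. The other endpoint of that pair runs over all half-edges outside the remaining $k-1$ pairs. The sum therefore lies in $\mathcal V_{k-1}$. Thus $\mathcal V_{k-1}$ and the harmonic $f_h$ together span $\mathcal V_k$.

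Realize $\mathfrak m$ by pairing consecutive entries of a uniform permutation $\pi$. Let $I,I'$ be sets of positions with $|I'|\le|I|=2k$. Put $j=|I\setminus I'|$ and $A=\pi(I'\setminus I)$. Given $\pi_{I'}$, the entries $b_1,\dots,b_j$ in the positions $I\setminus I'$ are uniform, subject to being distinct and avoiding $\pi(I\cap I')$ and $A$. Impose the last condition by expanding $\prod_i(1-\mathbf 1(b_i\in A))$. Harmonicity kills every term except the one in which all $b_i$ lie in $A$.

If $|I'|<2k$, then $|A|<j$ and that term vanishes too. This proves orthogonality to $\mathcal V_{k-1}$.

If $|I'|=2k$, then $j!$ tuples remain, and Cauchy–Schwarz gives

$$|\mathbf E\,h(\pi_I)h(\pi_{I'})|\le \mathbf E\,h(\pi_I)^2\Big/\binom{N-2k}{j}.$$

In $\mathbf E f_h^2$, the off-diagonal terms relative to the diagonal ones thus total at most

$$\sum_{i\ge1}\frac{\binom ki\binom{M-k}i}{\binom{2M-2k}{2i}}\le\sum_{i\ge1}\Big(\frac k{M-k}\Big)^i\le\frac12 .$$

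The diagonal equals $\sum_F\mathbf Q(F\subset\mathfrak m)h(F)^2$, and $\mathbf Q(F\subset\mathfrak m)\ge N^{-k}$. ∎

***Summing the diagrams —*** Let $1\le k\le\delta'n$, where $\delta'$ is chosen small after $\varepsilon$. The constants $C$ and $\eta$ below depend only on $q,c,K$, provided $\varepsilon$ and $\delta'$ are small.

*Step 1: a product formula.* Let $\Gamma_{ab}$ be independent Gamma variables of shape $n_{ab}+1$. Then $\mathbf E\,\Gamma_{ab}^{-j}=(n_{ab}-j)!/n_{ab}!$. This is also the probability that the planted matching contains $j$ prescribed disjoint pairs joining the types $(a,b)$ and $(b,a)$. Hence, for $|F|=k$,

$$\mathbf P(F\subset\mathfrak m)=N^{-k}\,\mathbf E\Big[\prod_{ee'\in F}\kappa(\tau_e,\tau_{e'})\,\Big|\,\mathcal B\Big].$$

Here $\kappa((a,b),(b,a))=N/\Gamma_{ab}$, and $\kappa$ vanishes on all other pairs of types.

Let $\phi(\tau)$ list the values at $\tau$ of an orthonormal basis of $\mathcal H$, so that $|\phi|^2=t-1$. Centering $\kappa$ in both arguments gives

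$$\kappa(\tau,\tau')=\phi(\tau)^TJ_\Gamma\,\phi(\tau')+g(\tau)+g(\tau')$$

for some function $g$, where

$$\|J_\Gamma\|\le\max_{ab}\frac N{t\Gamma_{ab}},\qquad \|J_\Gamma-J\|\le\max_{ab}\Big|\frac N{t\Gamma_{ab}}-1\Big|.$$

Any term of the expanded product that contains $g$ omits a half-edge, so it is orthogonal to every harmonic $h$. Thus $\mathbf E_{\mathbf P}f_h=N^{-k}\sum_Fh(F)w(F)$, with

$$w(F)=\mathbf E\Big[\prod_{ee'\in F}\phi(\tau_e)^TJ_\Gamma\,\phi(\tau_{e'})\,\Big|\,\mathcal B\Big].$$

By (5) and Cauchy–Schwarz,

$$(\mathbf E_{\mathbf P}f_h)^2\le2L_k\,\mathbf E_{\mathbf Q}f_h^2,\qquad L_k=N^{-k}\sum_{|F|=k}w(F)^2.\tag{6}$$

We will show that $\sum_{k\le\delta'n}L_k\le C$.

*Step 2: removing the conditioning.* Let $\xi_v\in\mathbb Z^{t-1}$ count the types at $v$, with one type left out. For a vertex of degree one, $\xi_v$ is uniform on the origin and the unit vectors. A positive fraction of the vertices have degree one. So for $\theta\in[-\pi,\pi]^{t-1}$,

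$$\prod_v|\mathbf E\,e^{i\theta\cdot\xi_v}|\le e^{-\eta n|\theta|^2},\tag{7}$$

even when any $2k$ factors are omitted.

The event $\mathcal B$ fixes $\sum_v\xi_v$ at a point within $O(1)$ of its mean. This sum has covariance between $\eta nI$ and $CnI$, and $\sum_vd_v^3\le Cn$. In the Fourier integral for $\Pr(\mathcal B)$, rescale $\theta$ by $\sqrt n$. The integrand is then asymptotically Gaussian and is dominated by means of (7). This gives

$$\Pr(\mathcal B)\ge n^{-(t-1)/2}/C,$$

which proves the claim about sampling time.

The same Fourier inversion, followed by Cauchy–Schwarz, gives

$$L_k\le Cn^{(t-1)/2}\int e^{-\eta n|\theta|^2}\,\mathbf E_\Gamma L_k(\theta,\Gamma)\,d\theta .\tag{8}$$

Here $L_k(\theta,\Gamma)=N^{-k}\sum_F|w_{\theta,\Gamma}(F)|^2$, and

$$w_{\theta,\Gamma}(F)=\mathbf E_\tau\Big[\prod_{ee'\in F}\phi(\tau_e)^TJ_\Gamma\,\phi(\tau_{e'})\prod_{v\text{ touched by }F}e^{i\theta\cdot\xi_v}\Big].$$

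In this expectation the vertices are independent.

We always have $L_k(\theta,\Gamma)\le(N^k/k!)\,(t\|J_\Gamma\|)^{2k}$, and the Gamma moments give $\mathbf E\|J_\Gamma\|^{4k}\le C^k$. Since $n_{ab}=N/t+O(1)$, the event $\|J_\Gamma-J\|>\varepsilon$ has exponentially small probability. By Cauchy–Schwarz, the part of (8) where $|\theta|>\varepsilon$ or $\|J_\Gamma-J\|>\varepsilon$ is at most $e^{-\eta'n}(Cn/k)^k$, for some $\eta'=\eta'(\varepsilon)>0$. For small $\delta'$ this is at most $e^{-\eta'n/2}$.

*Step 3: paths and cycles.* Suppose now that $|\theta|\le\varepsilon$ and $\|J_\Gamma-J\|\le\varepsilon$. As in the loop series [11], $w_{\theta,\Gamma}(F)$ is a contraction of tensors. Each pair of $F$ carries the matrix $J_\Gamma$. A vertex with $j$ half-edges in $F$ carries the tensor

$$A_{v,j}=\mathbf E\big[e^{i\theta\cdot\xi_v}\phi(\tau_{e_1})\otimes\dots\otimes\phi(\tau_{e_j})\big].$$

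In Hilbert–Schmidt norm,

$$\|A_{v,j}\|^2\le t^j,\qquad\|A_{v,1}\|^2\le t\,d_v^2|\theta|^2,\qquad\|A_{v,2}-S_{d_v}\|\le t\,d_v|\theta|.$$

Put $T_v=J_\Gamma A_{v,2}$. The positive map $Z\mapsto N^{-1}\sum_vd_v(d_v-1)T_vZT_v^*$ is within $O(\varepsilon)$ of $Z\mapsto J\mathcal D(Z)J$. For small $\varepsilon$ it therefore sends the matrix $Y$ of Lemma 1 below $\rho Y$, for a fixed $\rho<1$. Iterating and taking traces gives

$$N^{-\ell}\sum_{v_1,\dots,v_\ell}\ \prod_{i}d_{v_i}(d_{v_i}-1)\ \|T_{v_1}\cdots T_{v_\ell}\|^2\le C\rho^\ell .\tag{9}$$

Call a vertex *terminal* if it has one half-edge in $F$, or at least three. Then $F$ splits into paths joining half-edges of terminal vertices, and cycles that avoid these vertices. By Cauchy–Schwarz, $|w_{\theta,\Gamma}(F)|$ is at most the product of:

- the norms of the terminal tensors;
- the norms of the path matrices $T_{v_1}\cdots T_{v_\ell}J_\Gamma$;
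- the absolute traces of the cycle matrices.

Fix $\zeta\in(1,1/\rho)$ and give each pair of $F$ the weight $\zeta/N$. We sum the squared bounds and drop all disjointness constraints, which only adds nonnegative terms. A path with $\ell$ interior vertices uses $\ell+1$ pairs. By (9), all paths between two given half-edges therefore contribute at most $C/N$. All single cycles contribute at most $C$, so all sets of cycles contribute at most $e^C$.

Mark each terminal half-edge by a variable $y\in(0,1]$. The choices of terminal half-edges have generating function at most

$$\prod_v\Big(1+t\,d_v^3|\theta|^2y+\sum_{j\ge3}\binom{d_v}jt^jy^j\Big)\le e^{Cn(|\theta|^2y+y^3)},$$

because the degrees are typical. A diagram with $p\le k$ paths has $2p$ terminal half-edges, which can be paired in at most $(2p)^p$ ways. For $p\ge1$ these diagrams contribute at most

$$C\,(C_1p/n)^p\,y^{-2p}\,e^{Cn(|\theta|^2y+y^3)},$$

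where $C_1$ is another constant.

Take $y=2\sqrt{C_1p/n}$, which is at most one for small $\delta'$. The exponent is then at most

$$C|\theta|^2\sqrt{np}+Cp\sqrt{\delta'}\le Cn|\theta|^4+p .$$

The contribution is thus at most $C(e/4)^pe^{Cn|\theta|^4}$, and this bound also holds for $p=0$. Summing over $p$ gives

$$L_k(\theta,\Gamma)\le C\zeta^{-k}e^{Cn|\theta|^4}.$$

Choose $\varepsilon$ with $C\varepsilon^2\le\eta/2$. Then (8) yields $L_k\le C\zeta^{-k}+e^{-\eta'n/2}$, and so $\sum_{k\le\delta'n}L_k\le C$.

*Step 4: back to graphs.* Lemma 2 and (6) now give $(\mathbf E_{\mathbf P}f)^2\le C\,\mathbf E_{\mathbf Q}f^2$ for all $f\in\mathcal V_{\lfloor\delta'n\rfloor}$. This holds conditionally on any typical degree sequence.

A monomial of degree at most $\delta n$ in the adjacency matrix is determined by the partners of the half-edges at $\delta n$ or fewer vertices. There are at most $(\delta n\sum_vd_v^2)^{1/2}\le C\sqrt\delta\,n$ such half-edges. For small $\delta$, every polynomial of degree at most $\delta n$ therefore lies in $\mathcal V_{\lfloor\delta'n\rfloor}$.

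The degrees under $\mathbf P$ are those of $\mathbf Q$, conditioned on an event of probability $1-o(1)$. Averaging over them and applying the result to $f-\mathbf E_{\mathbf Q}f$ gives (1). This proves the Proposition. ∎

***Where hiding must stop —*** An efficient certificate that $G(n,c/n)$ is uncolorable exposes every planting at once. The spectral certificate of [8] allows the neighbors of a vertex to be spread perfectly evenly over the colors. Poisson degrees are rarely divisible by $r$, and the resulting rounding errors lead to a stronger certificate.

**Theorem 2.** *For all sufficiently large $q$ and fixed $c\ge4r^2-r/100$, a randomized polynomial-time algorithm certifies, with probability tending to one, that $G(n,c/n)$ is not $q$-colorable.*

*Proof.* By deleting edges at random we may assume $c=4r^2-r/100$. Let $A$ and $D$ be the adjacency and degree matrices, and put $W=cI+D$. Write $\langle\cdot\rangle$ for the average over vertices. The algorithm checks that

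$$\sum_d(1+d^2)\,\big|n_d/n-e^{-c}c^d/d!\big|\le q^{-10}.$$

This holds with high probability, and we suppress the negligible errors it allows. By an eigenvalue computation it also checks that

$$c\sum_v\frac{(Ay)_v^2}{W_v}\le\Big(1+\frac2c\Big)\sum_vW_vy_v^2\quad\text{whenever }\sum_vd_vy_v=0 .\tag{10}$$

We first show that (10) holds with high probability. The non-backtracking matrix $B$ of $G(n,c/n)$ has, with high probability, one eigenvalue $c+o(1)$, while all others have modulus at most $\sqrt c+o(1)$ [12]. The Ihara–Bass formula [13] states that

$$\det(z-B)=(z^2-1)^{|E|-n}\det\big((z^2-1)I-zA+D\big).$$

The matrix on the right is positive definite for large $|z|$. Follow it from $\pm\infty$ to $\pm\sqrt{c+1}$. Its determinant has no zero on the negative side and one simple zero on the positive side. Hence $\hat A=\sqrt{c+1}\,W^{-1/2}AW^{-1/2}$ has at most one eigenvalue outside $[-1,1]$.

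The spectral measure of $\hat A$ at the vector $u=W^{1/2}\mathbf 1$, normalized to mass one, has mean $\sqrt{c+1}/2$. Its variance is at most $1/4$, because $\langle d^2/W\rangle\le c/2+1/4$. By Chebyshev's inequality, its mass $\omega$ on $[-1,1]$ is at most $(\sqrt{c+1}-2)^{-2}$.

Write $u=\alpha\psi+u_\perp$, where $\psi$ is the outlying unit eigenvector and $\Lambda$ is its eigenvalue. If $x\perp\hat Au$, then $|\alpha\Lambda\,x\cdot\psi|\le|x|\,|u_\perp|$. It follows that $|\hat Ax|^2\le|x|^2/(1-\omega)$. Taking $x=W^{1/2}y$ gives (10) for large $q$.

Now suppose that a graph passes both checks and has a proper coloring $\sigma$. From here on, asymptotic notation refers to $q\to\infty$. Let $p_b$ be the fraction of the total degree carried by color $b$, and put $s=\sum_bp_b^2\ge1/q$. Let $m_{vb}$ count the neighbors of $v$ with color $b$. If $\sigma_v=a$, then $m_{va}=0$, and

$$\sum_b(m_{vb}-d_vp_b)^2=\frac qr\,d_v^2p_a^2+R_v,\qquad R_v=\sum_{b\ne a}\Big(m_{vb}-d_vp_b-\frac{d_vp_a}r\Big)^2 .$$

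Apply (10) to $y_v=\mathbf 1(\sigma_v=b)-p_b$ and sum over $b$. We have $\langle d\,p_\sigma\rangle=cs$ and $\max_bp_b\le\sqrt s$. Cauchy–Schwarz then gives $\langle d^2p_\sigma^2/W\rangle\ge cs^2/2$ and $\langle Wp_\sigma\rangle\ge2cs-\sqrt{cs}$. Therefore

$$\frac{cq}{4r}s^2+\frac12\Big\langle\frac RW\Big\rangle\le\Big(1+\frac2c\Big)\Big(1-s+\sqrt{s/c}\Big).$$

This forces $s=O(1/q)$, so the right side is at most $r/q+O(q^{-3/2})$. The first term on the left equals $(r-\frac1{400})(qs)^2/q$. Since $qs\ge1$, we obtain

$$\sum_b(qp_b-1)^2=q(qs-1)=O(1),\qquad\Big\langle\frac RW\Big\rangle\le\frac{1+o(1)}{200\,q}.\tag{11}$$

Call a color *regular* if $|qp_b-1|\le q^{-1/4}$. By (11), only $O(\sqrt q)$ colors are not regular, and they carry a fraction $o(1)$ of the total degree. So all but a fraction $o(1)$ of the vertices have a regular color and satisfy $|d_v-c|\le c^{3/4}$.

For such a vertex, $W_v=(8+o(1))q^2$ and $d_vp_{\sigma_v}/r=4+o(1)$. The $m_{vb}$ are integers, so

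$$R_v\ge\sum_b\operatorname{dist}(d_vp_b,\mathbb Z)^2-o(q).$$

We have $\operatorname{dist}(x,\mathbb Z)^2\ge(1-\cos2\pi x)/(2\pi^2)$. For a regular color $b$,

$$|\mathbf E\,e^{2\pi ip_bX}|=e^{-2c\sin^2\pi p_b}=e^{-8\pi^2+o(1)} .$$

Hence $\langle\operatorname{dist}(d\,p_b,\mathbb Z)^2\rangle\ge1/20$ for each regular $b$. Discarding the exceptional vertices lowers the sum of these averages by $o(q)$. Thus $\langle R/W\rangle\ge(1-o(1))/(160\,q)$, which contradicts (11). ∎

***Conclusion —*** The spinodal $c_l$ depends on how the coloring is planted. Dealing colors from a finite deck hides a coloring from low-degree tests up to $4c_l-6(q-1)$. For large $q$, no planting hides one from polynomial-time tests beyond $4c_l-(q-1)/100$. The two statements concern different classes of tests. If the low-degree criterion predicts efficient detection correctly for the dealt ensemble, the limit of quiet planting is $4c_l-\Theta(q)$.

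Theorem 1 also gives an unconditional lower bound for refutation in the sense of [7]. For $c\le c_h$, no polynomial of degree at most $\delta n$ can be at least one on all $q$-colorable graphs and have vanishing second moment under $G(n,c/n)$. For $q=3$, the first moment bound shows that the random graph is uncolorable with high probability when $c>5.42$. An algorithm that colored our graphs with high probability for $5.42<c\le10$ would therefore distinguish two ensembles that these polynomials cannot separate. Planted 3-coloring thus gains a candidate hard region.

We have not estimated $\delta$, so the results give no guarantee at any particular size. It remains to find the coefficient of the term of order $q$, and to locate the limit for three colors between $10$ and $15$.
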